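# The Price of Non-expansive Fitting in Relative Value Learning Depends on the Number of Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate relative value learning evaluates a Bellman backup at $N$ states and extends the result by a non-expansive regression rule. We determine, up to logarithms, how far it can be improved by changing the rule and the non-adaptive choice of states. We consider average-reward MDPs on $[0,1]^d$ with $A\ge2$ actions that satisfy a Dobrushin condition and have two bounded derivatives in the current state. Put $\kappa=(d+\min\{A-1,d\})/2$. Span error $\epsilon$ requires order $\epsilon^{-\kappa}$ states and $\epsilon^{-2-\kappa}$ simulator calls for every non-expansive rule, linear or not. A local convex envelope attains both bounds up to logarithms. With exact backups, affine non-expansive rules such as nearest neighbors need order $\epsilon^{-d}$ states. For exact backups we also find the whole trade-off between $N$ and the Lipschitz constant of the rule: any fixed amount of expansion replaces $A-1$ by $A-2$ in the exponent, and no regression rule gains more.

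## 1 INTRODUCTION

In a Markov decision process (MDP) with a continuous state space, a Bellman backup can be computed at only finitely many states, and a regression step must supply the other values. The classical way to keep this iteration stable is to make the regression non-expansive [7, 16, 17].

Sharma, Jafarnia-Jahromi and Jain [15] take this route for the average reward criterion. Their approximate relative value learning (ARVL) algorithm samples $N$ states, estimates the backup from $M$ transitions per state and action, and averages over nearest neighbors. Their guarantee holds as $M\to\infty$ and asks for $N$ of order $\epsilon^{-2d}\log(1/\epsilon)$. They observe that other non-expansive, uniformly convergent regression methods could be substituted. We ask how much any such substitution can gain.

For models that are only Lipschitz, dimension-dependent lower bounds are classical [2]. With a simulator, Shah and Xie [14] prove a bound of order $\epsilon^{-2-d}$ for discounted problems. These bounds rely on rough instances. For finite-horizon MDPs with $s$ derivatives, Maran et al. [12] reach $\tilde O(\epsilon^{-2-d/s})$, where $d$ is the state-action dimension, by fitting action values with signed kernels. Korovkin's theory [10] shows that positive linear operators cannot exploit more than two derivatives. None of this settles our question. The rule may be nonlinear, and the function it fits is a maximum over actions, which has kinks however smooth the model is.

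Our main contribution is to show that these kinks determine the answer. A maximum of $A$ smooth functions bends sharply in at most $A-1$ directions. The top of the difference of two value functions can therefore have width $\epsilon$ in $\min\{A-1,d\}$ directions and $\sqrt\epsilon$ in the others. A non-expansive rule cannot enlarge the differences it sees, so it needs a sample in this set. We give a rule that needs essentially nothing more. For two actions it uses $\tilde O(\epsilon^{-(d+1)/2})$ states. For $A\ge d+2$ and exact backups, no regression rule improves the exponent $d$ of nearest neighbors.

Several ingredients have precedents. Envelopes of sampled values are used for concave dynamic programs in [5] and for scattered data in [18], and semiconvexity underlies max-plus methods [6]. Quadratic test functions go back to Korovkin. Comparing the uniform norm with its sampled version is a standard route to recovery [11]. We also use McShane's extension formula [13], the span truncation of [8], and Le Cam's two-point method. To our knowledge, the action-dependent exponents and the trade-off are new.

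Section 2 defines the model and the class of algorithms. Section 3 gives the envelope algorithm and the results, and Section 4 proves them.

## 2 PRELIMINARIES

### 2.1 The model and its Bellman operator

Let $\mathcal X=[0,1]^d$, with Lebesgue measure $\lambda$, and let the actions be $1,\dots,A$ with $A\ge2$. We write $|\cdot|$ for the Euclidean norm and $\operatorname{span}f=\sup f-\inf f$, also for vectors. For $f\in C^2$ let
$$[f]=\sup_x\max\{|\nabla f(x)|,\ \|\nabla^2f(x)\|_{\rm op}\}.$$
Fix $L>0$ and $\alpha\in(0,1)$. Let $\mathcal M$ be the class of MDPs satisfying the following.

**Assumption 2.1.**

(a) $|r(x,a)|\le1$ and $[r(\cdot,a)]\le L$.

(b) $P(\cdot|x,a)$ has a positive density $p(\cdot|x,a)$ on $\mathcal X$.

(c) $[p(x'|\cdot,a)]\le L'(x')$, where $\int L'\,d\lambda\le L$.

(d) Any two transition laws differ by at most $\alpha$ on every Borel set.

This is the assumption of [15] with one more derivative in the current state. Our lower bounds therefore also hold for their class.

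Let $P_av(x)=\int v\,dP(\cdot|x,a)$ and $Tv=\max_a\{r(\cdot,a)+P_av\}$. Let $\mathcal F_B$ be the set of maxima of $A$ functions with $[\cdot]\le B$. For bounded Borel $v$, the assumption gives
$$Tv\in\mathcal F_{L(1+\operatorname{span}v)},\qquad \operatorname{span}Tv\le2+\alpha\operatorname{span}v.\tag{1}$$
The operator $T$ is an $\alpha$-contraction in span [9]. Hence $Tv^*=J^*+v^*$ has a solution, with $v^*$ unique up to constants and $\operatorname{span}v^*\le B_0:=2/(1-\alpha)$.

A stationary policy $\pi$ with invariant law $\mu_\pi$ has average reward $J^\pi$ satisfying
$$J^*-J^\pi=\int\Delta(x,\pi(x))\,\mu_\pi(dx),\qquad \Delta(\cdot,a)=Tv^*-r(\cdot,a)-P_av^*\ge0.\tag{2}$$
In particular, a policy greedy for $v$ loses at most $\operatorname{span}(v-v^*)$.

### 2.2 Approximate backups and fitting rules

A *scheme* specifies, for each $k\ge1$, a design $X_k=(x^1,\dots,x^N)\in\mathcal X^N$ and a measurable fitting rule $\Pi_k$ from $\mathbb R^N$ to bounded Borel functions. The sequence $(X_k,\Pi_k)$ may be random and may depend on $\epsilon,d,A,L,\alpha$. It does not depend on the MDP or on the simulator's output.

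Starting from $v_0=0$, the scheme computes
$$v_k=\Pi_k\Gamma\widehat T_kv_{k-1},\qquad (\widehat T_kv)_i=\max_a\Big\{r(x^i,a)+\frac1M\sum_{l=1}^Mv(x'_{i,a,l})\Big\}.$$
Here the $x'_{i,a,l}\sim P(\cdot|x^i,a)$ are fresh independent samples, and $\Gamma y=y-\min_i y_i$. One iteration costs $NMA$ simulator calls. We write $M=\infty$ for exact backups, $(\widehat T_kv)_i=Tv(x^i)$. The smoothed backup of [15] is treated in Remark 4.3.

A scheme has *expansion* $\eta\in[0,\infty]$ if
$$\operatorname{span}(\Pi_ky-\Pi_ky')\le(1+\eta)\operatorname{span}(y-y')$$
for all $k,y,y'$. The value $\eta=\infty$ imposes no restriction. For $\eta=0$ the scheme is *non-expansive*, which is the property used in [15]. Every order-preserving map that commutes with adding constants is non-expansive in both span and sup-norm [3].

**Definition 2.1.** A scheme is *$\epsilon$-accurate* on a family of MDPs if, for each member,
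$$\limsup_{k\to\infty}\mathbb P\big(\operatorname{span}(v_k-v^*)>\epsilon\big)\le\delta_0:=\frac1{8(d+1)}.$$

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d,A,L,\alpha$, and $\epsilon$ is below such a constant. Throughout,
$$m=\min\{A-1,d\},\qquad \kappa=(d+m)/2.$$

### 2.3 Sampling the states

To remove boundary effects, we use the periodic map $\varphi(\theta)=(\sin^2\pi\theta_j)_{j\le d}$ from $\mathbb R^d$ onto $\mathcal X$. By the chain rule, $[f\circ\varphi]\le30[f]$.

Draw $\theta^1,\dots,\theta^N$ independently and uniformly from $[0,1)^d$. Put $x^i=\varphi(\theta^i)$ and $\Theta=\{\theta^1,\dots,\theta^N\}+\mathbb Z^d$. Given $y\in\mathbb R^N$, each $\xi\in\theta^i+\mathbb Z^d$ carries the value $y_\xi=y_i$. A *box* is a closed rectangular parallelepiped of any orientation.

**Lemma 2.1.** *Let $N\ge2$ and $V_N=C_d(\log N)/N$, with $C_d$ sufficiently large. On an event $\mathcal E$ of probability at least $1-N^{-2}$, the set $\Theta$ meets every box of diameter less than $1$ and volume at least $V_N$.*

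This is a standard net bound; see the appendix.

## 3 ALGORITHM AND MAIN RESULTS

The algorithm replaces the average of the neighbors by their lower convex envelope. Each evaluation is one linear program, and neither $L$ nor $\alpha$ is needed.

**Algorithm 1: Envelope relative value learning**

Input: $N$ and $M$. Set $t=V_N^{1/\kappa}$ and $v_0=0$. For $k=1,2,\dots$:

1. Draw a fresh design as in Section 2.3.
2. Compute $y=\Gamma\widehat T_kv_{k-1}$.
3. For $x=\varphi(\theta)$ with $\theta\in[0,\frac12]^d$, set
$$v_k(x)=\Pi y(x):=\min\Big\{\sum_\xi\beta_\xi y_\xi:\ \beta\ge0,\ \sum_\xi\beta_\xi=1,\ \sum_\xi\beta_\xi\xi=\theta\Big\},$$
where $\xi$ ranges over the points of $\Theta$ within distance $\sqrt{dt}$ of $\theta$. If no $\beta$ is feasible, set $\Pi y(x)=y_1$.

The feasible weights do not depend on $y$. Thus $\Pi$ preserves order and commutes with constants, so it is non-expansive.

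**Theorem 3.1.** *There is $C=C(d,L)$ with the following property. If $N\ge2$ and*
$$\zeta:=C\bigg[\Big(\frac{\log N}N\Big)^{1/\kappa}+\sqrt{\frac{\log(2NA)}M}\bigg]\le\frac{1-\alpha}2,$$
*then on every MDP in $\mathcal M$ and for every $k$, Algorithm 1 satisfies*
$$\mathbb E\operatorname{span}(v_k-v^*)\le\Big(\frac{1+\alpha}2\Big)^kB_0+\frac{6\zeta}{(1-\alpha)^2}.$$

By Markov's inequality, $N=O(\epsilon^{-\kappa}\log\frac1\epsilon)$ and $M=O(\epsilon^{-2}\log\frac1\epsilon)$ give $\epsilon$-accuracy, reached after $O(\log\frac1\epsilon)$ iterations. The next theorem shows that the exponents of $N$ and $NM$ are optimal, even when the reward is known in advance.

**Theorem 3.2.** *Suppose a non-expansive scheme is $\epsilon$-accurate on the MDPs in $\mathcal M$ with reward $r(x,a)=\min\{1,L\}\,x_1$. Then*
$$N\ge c\,\epsilon^{-\kappa}\qquad\text{and}\qquad NM\ge c\,\epsilon^{-2-\kappa}.$$
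*If also $M=\infty$ and every $\Pi_k$ is affine, then $N\ge c\,\epsilon^{-d}$.*

The densities in the proof are $C^\infty$ in both states, with derivative bounds independent of $\epsilon$. So further smoothness does not help.

On $\mathcal M$, the exponent $\kappa$ also applies when only a good policy is wanted.

**Theorem 3.3.** *Consider a non-expansive scheme with $M=\infty$ and $N\le c\,\epsilon^{-\kappa}$. For every $k\ge1$ there is an MDP in $\mathcal M$ on which, with probability at least $1/4$, every policy $\pi$ greedy for $v_k$ has $J^*-J^\pi>\epsilon$.*

This proof uses densities that concentrate as $\epsilon\to0$, which Assumption 2.1 permits.

The iteration still contracts when $(1+\eta)\alpha<1$, so it is natural to allow some expansion. Let $N^*(\epsilon,\eta)$ be the least $N$ for which a scheme with exact backups and expansion $\eta$ is $\epsilon$-accurate on $\mathcal M$.

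**Theorem 3.4.** *Uniformly over $\eta\in[0,\infty]$,*
$$c\,\Phi\le N^*(\epsilon,\eta)\le C\,\Phi\log\frac1\epsilon,\qquad
\Phi=\begin{cases}\dfrac{\epsilon^{-(d+A-2)/2}}{\sqrt{\min\{1,\epsilon+\eta\}}},&2\le A\le d+1,\\[2mm] \epsilon^{-d},&A\ge d+2.\end{cases}$$

The table lists the optimal exponents for exact backups. The first is attained by the nearest-neighbor rule on a grid of mesh $c\epsilon$.

| Fitting rule | Exponent of $1/\epsilon$ in $N$ |
|---|---|
| Affine and non-expansive | $d$ |
| Non-expansive | $(d+\min\{A-1,d\})/2$ |
| Fixed expansion $\eta>0$, or unrestricted | $(d+\min\{A-2,d\})/2$ |

## 4 ANALYSIS: PROOFS OF THEOREMS 3.1–3.4

We first bound the error of the envelope rule. We then construct the hard instances for non-expansive schemes, and finally treat rules that expand. We write $f|_X$ for the vector of values of $f$ on the design.

**Error of the envelope rule.**

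**Lemma 4.1.** *Let $t=V_N^{1/\kappa}<1/d$. On $\mathcal E$, every $f\in\mathcal F_B$ satisfies $\|\Pi(f|_X)-f\|_\infty\le90dBt$.*

*Proof.* Write $f\circ\varphi=\max_aQ_a$ with $[Q_a]\le B':=30B$. Fix $\theta$ and label the pieces so that $Q_1$ is maximal there. Choose an $m$-dimensional subspace $E$ containing all the vectors $\nabla Q_a(\theta)-\nabla Q_1(\theta)$.

Consider the box centered at $\theta$ with half-sides $t$ along an orthonormal basis of $E$ and $\sqrt t$ along one of $E^\perp$. It lies within distance $\sqrt{dt}$ of $\theta$. Each of its $2^d$ orthant boxes has volume $t^\kappa=V_N$, and so contains a point of $\Theta$. No hyperplane strictly separates $\theta$ from a set meeting every closed orthant. Hence some feasible $\beta$ is supported in the box.

For $\xi$ in the box and every $a$, Taylor's formula gives
$$Q_a(\xi)\le Q_1(\theta)+\nabla Q_1(\theta)\cdot(\xi-\theta)+2B'\sqrt d\,t+B'dt/2.$$
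Averaging with $\beta$ cancels the linear term. Thus $\Pi(f|_X)(\varphi(\theta))\le Q_1(\theta)+3B'dt$. Conversely, every feasible $\beta$ gives an average of at least $\sum_\xi\beta_\xi Q_1(\xi)\ge Q_1(\theta)-B'dt/2$. □

*Proof of Theorem 3.1.* Take $C$ large enough that $\zeta\le1/2$ implies $t<1/d$. Condition on $v=v_{k-1}$. By Hoeffding's lemma and the maximal inequality for sub-Gaussian variables,
$$\mathbb E\max_i|(\widehat T_kv)_i-Tv(x^i)|\le\operatorname{span}(v)\sqrt{\log(2NA)/(2M)}.$$
On $\mathcal E$, Lemma 4.1 and (1) bound the error in fitting $Tv$ by $90dL(1+\operatorname{span}v)t$. Off $\mathcal E$, this error is at most $\operatorname{span}Tv\le2+\operatorname{span}v$. Since $\Pi$ is non-expansive in sup-norm and commutes with constants,
$$\mathbb E[\operatorname{span}(v_k-Tv)\mid v]\le\zeta(1+\operatorname{span}v).$$
So $e_k=\mathbb E\operatorname{span}(v_k-v^*)$ satisfies $e_k\le(\alpha+\zeta)e_{k-1}+\zeta(1+B_0)$. Iterate, using $e_0\le B_0$ and $1+B_0\le3/(1-\alpha)$. □

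**Sets that the design misses.** For $0\le j\le d$, define linear forms on $\mathbb R^d$ by
$$\ell^j_a(w)=w_a/d\quad(a\le j),\qquad \ell^j_a(w)=-(w_1+\dots+w_j)/d\quad(a>j).$$
They satisfy $|\ell_a^j(w)|\le|w|$. The first $j+1$ sum to zero, so $\ell^j:=\max_{a\le j+1}\ell^j_a\ge0$. If $\ell^j(w)<t$, then $|w_a|\le d^2t$ for all $a\le j$. Therefore
$$S_j(t):=\{w:\ell^j(w)+|w|^2<t\}\quad\text{has volume at most }Ct^{(d+j)/2}.\tag{3}$$

For a Borel set $S$ and $z\in Z:=[\frac12,1]^d$, let $n_k(z)$ count the points of $X_k$ in $z+S$. Fubini's theorem gives $\int_Z\mathbb En_k(z)\,dz\le N\operatorname{vol}S$. By Fatou's lemma, some $z\in Z$ satisfies
$$\liminf_k\mathbb En_k(z)\le2^dN\operatorname{vol}S.\tag{4}$$
Likewise, for each fixed $k$, some $z$ has $\mathbb En_k(z)\le2^dN\operatorname{vol}S$. Every instance below is centered at such a point $z$, and we write $w=x-z$.

**Coupling two backups.** Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ for $|w|\le\frac18$ and to $0$ for $|w|\ge\frac14$. Define two profiles $f=(f_a)$ and $g=(g_a)$ by
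$$f_a=\chi\,(\ell^m_a+|w|^2),\qquad g_1=2\chi,\qquad g_a=\chi\quad(a\ge2).$$
They vanish where $x_1\le\frac14$. Let $u=\max_ag_a-\max_af_a$, $0<t\le\frac1{64}$ and $S=S_m(t)$. Then $\min u=0$ and $\max u=2$. Moreover,
$$0\le u-t\mathbf 1_{z+S}\le2-t,\qquad 0\le\chi-f_a\le\tfrac54\le2-t.\tag{5}$$

Fix a smooth $\psi\ge0$ supported in $[\frac1{16},\frac3{16}]$ with $\int\psi^2=1$. Put $\rho=\min\{1,L\}$. To a profile $h\in\{f,g\}$ associate the MDP
$$r(x,a)=\rho x_1,\qquad p(x'|x,a)=\tau+(1-\tau)\,\psi^2\big(x'_1-\gamma h_a(x)\big).$$
Here $\tau=\min\{t/4,1/(8NMA)\}$ if $M<\infty$, and $\tau=t/4$ otherwise. For a small enough constant $\gamma\le\frac1{32}$, both MDPs belong to $\mathcal M$.

The non-uniform component of the transition lands in $\{x_1'\le\frac14\}$, where $h$ vanishes. With $b=\rho\gamma$, substitution in the optimality equation gives
$$v_h^*(x)=\rho x_1+(1-\tau)\,b\max_ah_a(x).\tag{6}$$
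Let $Y^h=\widehat T_kv_h^*$, computed in the MDP with profile $h$.

**Lemma 4.2.** *Given $(X_k,\Pi_k)$, the vectors $Y^f$ and $Y^g$ can be coupled so that $\operatorname{span}(Y^g-Y^f)\le b(2-t)$, except with probability at most*
$$\tfrac14+C\sqrt{n_k(z)\min\{1,Mt^2\}}.$$

*Proof.* Write $n=n_k(z)$. If $M=\infty$, (5) and (6) give the inequality whenever $n=0$, which suffices.

Let $M<\infty$. Except with probability at most $\frac18$ in each MDP, no sample comes from the uniform component. So, up to total variation $\frac18$ each, we may take
$$Y_i^h=\rho x^i_1+\max_a\{bh_a(x^i)+\rho\overline W_{i,a}\},$$
where the $\overline W_{i,a}$ are independent means of $M$ draws from $\psi^2$.

Modify $Y^g$ by replacing $g_1(x^i)$ with $g_1(x^i)-t$ at the $n$ points in $z+S$. This is equivalent to shifting $nM$ draws by $\gamma t$. The squared Hellinger distance for one draw is
$$\int\big(\psi(s)-\psi(s+\gamma t)\big)^2ds\le\gamma^2t^2\int(\psi')^2.$$
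It is subadditive over independent draws, and its square root bounds total variation. The modification therefore costs at most $\min\{1,Ct\sqrt{nM}\}\le C\sqrt{n\min\{1,Mt^2\}}$.

Now use the same $\overline W$'s in both MDPs. At each $x^i$, permute them in the $f$-MDP so that an action maximizing $f_a(x^i)$ receives $\overline W_{i,1}$. This preserves the law of $Y^f$. Pair the terms of the two maxima that share a noise variable. By (5), each pair differs by an amount in $[0,b(2-t)]$, and hence so do the maxima. □

*Proof of Theorem 3.2.* Set $t=10\epsilon/b$ and choose $z$ by (4). Both $\widehat T_k$ and $\Pi_k$ are non-expansive, and $\operatorname{span}(\Pi_k\Gamma y-\Pi_ky)=0$. Thus
$$\operatorname{span}(\Pi_kY^h-v_h^*)\le\operatorname{span}(v_{k-1}-v_h^*)+\operatorname{span}(v_k-v_h^*).\tag{7}$$
By accuracy, the left side exceeds $2\epsilon$ with probability at most $2\delta_0+o(1)$. This probability depends only on the law of $(\Pi_k,Y^h)$, which the coupling preserves.

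Suppose the left side is at most $2\epsilon$ for both profiles and the coupling succeeds. Then
$$2(1-\tau)b=\operatorname{span}(v_g^*-v_f^*)\le4\epsilon+b(2-t).\tag{8}$$
This is impossible, because $b(t-2\tau)\ge bt/2=5\epsilon$. A union bound, Jensen's inequality, (3) and (4) now yield
$$1\le4\delta_0+\tfrac14+C\sqrt{Nt^\kappa\min\{1,Mt^2\}}.$$
Since $4\delta_0\le\frac14$, the first two bounds follow.

For affine rules and $M=\infty$, use $g$ together with $d$ further profiles $h^1,\dots,h^d$. Here $h^j_1=\chi w_j$ and $h^j_a=-\chi w_j$ for $a\ge2$. After decreasing $\gamma$ if necessary, these also define members of $\mathcal M$, and (6) holds.

Except with probability $2(d+1)\delta_0+o(1)=\frac14+o(1)$, the left side of (7) is at most $2\epsilon$ for all $d+1$ profiles. Being affine, $\Pi_k$ then also reproduces $\bar v=\frac1d\sum_jv^*_{h^j}$ to within $2\epsilon$ in span. Now
$$v_g^*-\bar v=(1-\tau)\,b\,\chi\,(2-\|w\|_1/d).$$
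So we again reach (8), unless the design meets $z+\{\|w\|_1<dt\}$. This set has volume at most $Ct^d$. Choosing $z$ by (4) for this set gives $N\ge c\epsilon^{-d}$. □

**Remark 4.3.** The two bounds on $N$ also hold for the smoothed backup of [15], under their limit $k\to\infty$ followed by $M\to\infty$. Here the designs and rules are held fixed, and smoothed mass is projected back to the cube. That backup is non-expansive, so (7) holds. The bandwidth tends to zero and $v_h^*$ is Lipschitz, so $\|Y^h-Tv_h^*|_X\|_\infty\le\epsilon/8$ with probability tending to one, uniformly in the design. The argument for $M=\infty$, with $\tau=t/4$, then applies with $4.5\epsilon$ in place of $4\epsilon$ in (8).

**From values to policies.** We add states at which the right action depends on the height of the peak.

*Proof of Theorem 3.3.* Keep $f,g,u,S$ as in (5). Fix a nonzero smooth function $\omega$ with values in $[0,1]$, vanishing for $x_1\ge\frac18$. Let $\nu_1$ be uniform on $\{x\in\mathcal X:|w|\le t/12\}$. Let $\nu_2=\dots=\nu_A$ be uniform on $\{\frac18\le x_1\le\frac14\}$. Both MDPs have the kernel
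$$P(\cdot|x,a)=(1-\gamma\omega(x))\lambda+\gamma\omega(x)\nu_a.$$
With thresholds $s_f=bt/3$ and $s_g=b(2-t/3)$, their rewards are
$$r^f=bf_a-\gamma\omega s_f\mathbf 1_{a=1},\qquad r^g=bg_a+b\omega-\gamma\omega s_g\mathbf 1_{a=1}.$$
For small constants $b$ and $\gamma\le\frac1{16}$, both belong to $\mathcal M$. In (c), take $L'$ to be $\gamma[\omega]$ times the density of $\lambda+\nu_1+\nu_2$.

On $\{\omega=0\}$, $v^*_h$ equals $b\max_ah_a$ up to a constant. Hence
$$(\nu_1-\nu_2)v_f^*\le bt/6,\qquad(\nu_1-\nu_2)v_g^*=2b.$$
On $\{\omega>0\}$, the advantage of action 1 over any other action, computed from $v$, is $\gamma\omega\,[(\nu_1-\nu_2)v-s_h]$. So on this set action 1 is wrong for $f$, and every other action is wrong for $g$. Each wrong action has $\Delta\ge\gamma\omega bt/6$.

Run the scheme on both MDPs with the same designs and rules, and put $u_k=v_k^g-v_k^f$. Suppose $\operatorname{span}u_{k-1}\le2b$, as holds for $k=1$. Consider the function
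$$T^gv^g_{k-1}-T^fv^f_{k-1}-\int u_{k-1}\,d\lambda.$$
It equals $bu$ on $\{\omega=0\}$. On $\{\omega>0\}$ it is within $4b\gamma\omega$ of $b\omega$, and so lies in $[0,5b/4]$. Non-expansiveness gives $\operatorname{span}u_k\le2b$, completing the induction. If $n_k(z)=0$, it gives
$$\operatorname{span}u_k\le b(2-t)<s_g-s_f.$$

In that case either $(\nu_1-\nu_2)v_k^g<s_g$ or $(\nu_1-\nu_2)v_k^f>s_f$. In the corresponding MDP, every greedy policy is wrong throughout $\{\omega>0\}$. Since $\mu_\pi\ge(1-\gamma)\lambda$, its loss is at least $ct$ by (2).

Choose $t=C\epsilon$ so that this loss exceeds $\epsilon$. If $N\le c\epsilon^{-\kappa}$, some $z$ has $\mathbb P(n_k(z)=0)\ge\frac12$. One of the two MDPs then fails with probability at least $\frac14$. □

**Rules that expand.** The ridge above used all $A$ pieces of one value function. The other value function must spend one piece on the peak, so its remaining $A-1$ pieces cannot follow every side of the ridge. A steep ridge therefore forces a large difference elsewhere, which the design can see. The next lemma quantifies this.

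**Lemma 4.4.** *Let $2\le A\le d+1$, $0<\eta\le1$, $0<t<1/d$ and $\sqrt\eta\,t^{(d+A-2)/2}\ge V_N$. On $\mathcal E$, for all $f,g\in\mathcal F_B$, the difference $u=g-f$ satisfies*
$$\sup u\le\max(u|_X)+\frac\eta2\operatorname{span}(u|_X)+CBt.$$

*Proof.* Compose with $\varphi$ and divide by $30B$, so that all pieces have $[\cdot]\le1$ on $\mathbb R^d$. Put $D=\operatorname{span}u$. It suffices to prove
$$\sup u\le\max_\Theta u+\eta D/4+Ct.\tag{9}$$
Indeed, adding (9) for $u$ and $-u$ gives $D\le2\operatorname{span}(u|_X)+4Ct$, which we substitute back. We may assume $D>t$, since otherwise (9) is trivial.

Translate so that $u$ is maximal at $0$, and subtract $u(0)$ from $g$. Then $-D\le u\le0=u(0)$. Subtract from both $f$ and $g$ the tangent affine function of a piece of $g$ that is active at $0$. Replace every piece by its tangent at $0$, and call the resulting maxima $F$ and $G$. One piece of $G$ is identically zero, and
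$$F(w)=\max_a(c_a+p_a\cdot w),\qquad\max_ac_a=0,\qquad|p_a|\le2.$$
Taylor's formula gives
$$-D-|w|^2\le G(w)-F(w)\le|w|^2,\qquad u(w)\ge-F(w)-|w|^2.\tag{10}$$

Choose a subspace $U$ of dimension $d-A+1$ on which all the forms $w\mapsto p_a\cdot w$ agree. For each $a$, the other $A-1$ forms agree on a subspace of dimension at least $d-A+2$ that contains $U$. That subspace contains a unit vector $e_a\perp U$. Choose its sign so that $p_{a'}\cdot e_a\le0$ for all $a'\ne a$, and put $q_a=\sqrt D\,e_a$.

We claim that $F(q_a)\le6D$ for some $a$. Suppose not. At $q_a$, only the $a$-th piece of $F$ is positive. By (10), $G(q_a)\ge F(q_a)-2D>0$, so the zero piece of $G$ is not active there. Two of the $A$ points, say $q_a$ and $q_{a'}$, must therefore share an active piece of $G$. At their midpoint $q$,
$$G(q)\ge\frac{F(q_a)+F(q_{a'})}2-2D,\qquad F(q)\le\frac{\max\{F(q_a),F(q_{a'})\}}2.$$
Hence $G(q)-F(q)>D\ge|q|^2$, contradicting (10). This proves the claim.

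Let $e=e_a$ for such an $a$. By convexity, $F(se)\le6\sqrt D\,s$ for $0\le s\le\sqrt D$. Form a box with a vertex at $0$ and the following orthogonal edges:

- one edge of length $\sqrt{\eta t}$ along $e$;
- $d-A+1$ edges of length $\sqrt t$ in $U$, directed so that the common form is non-positive on them;
- $A-2$ edges of length $t$ in the remaining directions.

On this box, $|w|^2\le dt$ and
$$F(w)\le6\sqrt{D\eta t}+2\sqrt d\,t\le\eta D/4+(36+2\sqrt d)\,t.$$
Its volume is $\sqrt\eta\,t^{(d+A-2)/2}$, so it contains a point of $\Theta$. The last inequality of (10), applied at that point, proves (9). □

*Proof of Theorem 3.4, upper bound.* If $A\ge d+2$ or $\eta\le\epsilon$, use Theorem 3.1. The case $\eta>1$ follows from $\eta=1$. So let $A\le d+1$ and $\epsilon<\eta\le1$.

Use fresh designs from Section 2.3. Put $B=L(1+B_0)$ and $\Lambda(y)=\max y+\frac\eta2\operatorname{span}y$. Following McShane, define
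$$\Pi^0y(x)=\inf_{f\in\mathcal F_B}\{f(x)+\Lambda(y-f|_X)\}.$$
This is finite and Lipschitz in $x$, and $\Pi^0$ commutes with constants. Subadditivity of $\Lambda$ gives $\Pi^0y-\Pi^0y'\le\Lambda(y-y')$. Since $\Lambda(y)+\Lambda(-y)=(1+\eta)\operatorname{span}y$, the rule has expansion $\eta$. For $t$ as in Lemma 4.4, on $\mathcal E$,
$$g-CBt\le\Pi^0(g|_X)\le g\qquad\text{for all }g\in\mathcal F_B.$$

Let $\Pi=R\Pi^0$, where $Rv=\min\{v,\inf v+B_0\}$. The map $R$ is non-expansive and fixes every function of span at most $B_0$. Every iterate has span at most $B_0$. By (1), $Tv_{k-1}$ therefore belongs to $\mathcal F_B$ and is fixed by $R$. Thus $\operatorname{span}(v_k-Tv_{k-1})$ is at most $CBt$ on $\mathcal E$ and at most $2B_0$ always. Consequently,
$$\limsup_k\mathbb E\operatorname{span}(v_k-v^*)\le\frac{CBt+2B_0N^{-2}}{1-\alpha}.$$
Take $t=c\epsilon$ and $N=\lceil C\Phi\log(1/\epsilon)\rceil$. Then Lemma 4.4 applies and the right side is at most $\delta_0\epsilon$. Markov's inequality finishes the proof. □

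*Proof of Theorem 3.4, lower bound.* Let every transition be uniform. Then $v^*=\max_ar(\cdot,a)$ and $v_k=\Pi_k\Gamma(v^*|_X)$. The rewards below are all multiplied by a small constant $b$, which puts the MDPs in $\mathcal M$. Set $j=\min\{A-2,d\}$, and drop the superscript from $\ell^j_a$ and $\ell^j$.

*Unrestricted rules.* Give the first $A-1$ actions the rewards $\ell_a$. Give the last action $-|w|^2$ in one MDP and $t-|w|^2$ in the other, with $t=3\epsilon/b$. The value functions agree outside $z+S_j(t)$, and their difference has span $3\epsilon$. If the design misses that set, the outputs coincide, so one of them has error above $\epsilon$. By (3) and (4),
$$1\le2\delta_0+CNt^{(d+j)/2}.$$
This settles the cases $A\ge d+2$ and $\eta>\frac14$.

*Small expansion.* Let $A\le d+1$ and $\eta\le\frac14$, so that $j=A-2<d$. Put
$$t=5\epsilon/b,\qquad D=\frac{t}{\max\{t,4\eta\}}\in[t,1],\qquad\sigma(w)=D\tanh(w_d/\sqrt D).$$
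Then $[\sigma]\le1$ and $|\sigma|\le D$. Take the two lists of $A$ rewards
$$(\ell_1,\dots,\ell_j,\ \ell_{j+1}+\sigma,\ \ell_{j+1}-\sigma),\qquad(\ell_1-D,\dots,\ell_{j+1}-D,\ -|w|^2).$$
Let $f$ and $g$ be their maxima, and let $u=g-f$. Since $0\le\ell\le f\le\ell+D$, we have $-2D\le u\le0$, with $u=0$ at $w=0$.

Let $S=\{w:u>-t\}$. On $S$ the last piece of $g$ must be active, so $f+|w|^2<t$. Hence $S\subset S_j(t)$, and on $S$,
$$|\sigma|=\ell_1+\dots+\ell_j+(\ell_{j+1}+|\sigma|)\le(j+1)f<dt.$$
Also $|w_d|\le\sqrt t\le\sqrt D$ there, so $|\sigma|\ge\frac34\sqrt D\,|w_d|$. It follows that
$$\operatorname{vol}S\le C\,t^j\,\frac t{\sqrt D}\,t^{(d-j-1)/2}=C\,t^{(d+j)/2}\sqrt{\max\{t,4\eta\}}\le C/\Phi.$$

Suppose the design misses $z+S$ and both outputs have error at most $\epsilon$. Then
$$b\operatorname{span}u-2\epsilon\le(1+\eta)\,b\,(\operatorname{span}u-t)\le b\,(\operatorname{span}u+2\eta D-t)\le b\operatorname{span}u-bt/2.$$
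This contradicts $bt=5\epsilon$. By (4), $1\le2\delta_0+CN/\Phi$. □

## 5 CONCLUSIONS

For the twice differentiable MDPs of Assumption 2.1, the best non-expansive version of relative value learning uses $\epsilon^{-\kappa}$ states and $\epsilon^{-2-\kappa}$ simulator calls, up to logarithms. With exact backups, nonlinear non-expansive rules improve on the exponent of nearest neighbors precisely when $A\le d$. Dropping non-expansiveness is worth one further action.

The lower bounds concern schemes that maximize over actions before fitting and that choose their states non-adaptively. They do not cover algorithms that fit one function per action, or that move their samples toward the kinks. We leave open whether the logarithmic factors can be removed.

## APPENDIX

*Proof of Lemma 2.1.* We use the following net theorem [1]. For a suitably measurable family of VC dimension $q$ and $N\ge8/V$, the probability that $N$ independent points miss some member of measure at least $V$ is at most $2(2N+1)^q2^{-VN/2}$.

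A box of diameter less than $1$ reduces injectively modulo $\mathbb Z^d$. Its image has the same volume and is the intersection of $[0,1)^d$ with a union of at most $2^d$ boxes. These images are Boolean combinations of a bounded number of half-spaces, so their VC dimension is bounded in terms of $d$ [4]. With $V=C_d(\log N)/N$ and $C_d$ large, the failure probability is at most $N^{-2}$. □
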